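# The Worst-Case Price of Causality for Resources with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator buys resources in advance to cover an uncertain demand over $T$ periods. The price of causality, introduced by Li, Shetty, Poolla and Varaiya, is the factor by which the least procurement cost grows when dispatch cannot use future demand. We determine its worst-case order for stable linear time-invariant resources with arbitrary symmetric convex constraints. For $N$ resources with at most $d$ states each, it is $\Theta(\min\{N,T\}^{\lfloor d/2\rfloor})$. If all poles and zeros are real and $d\ge2$, it is $\Theta(\min\{N,\log T/\log\log T\})$, and batteries with ramp limits attain this order. The constants depend only on $d$. The lower bounds hold against all causal policies. The upper bounds are achieved by linear policies that do not depend on the demand set. The main tool is a corona-type theorem with a sharp bound on the $\ell_1$ norms of impulse responses.

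## I. Introduction

Generators, batteries and flexible loads can all balance an uncertain demand, but each does so under its own dynamic constraints. It is convenient to size a portfolio of such resources as if each demand trajectory were known before dispatch. In operation, the trajectory arrives one sample at a time, and that portfolio may fail.

Li, Shetty, Poolla and Varaiya [1] measure the resulting extra cost by the *price of causality* (PoC). They show that it equals one for identical or static resources, and conclude that it is driven by *diversity* and *dynamics*. They bound it instance by instance with a linear program, compute it for a class of batteries, and leave lower bounds open. The largest value in their simulations is $1.33$.

How large can the price of causality be, and how do its two drivers combine? We show that, in the worst case, diversity is the base and dynamics is the exponent.

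### A. Our Contribution

- For $N$ stable linear resources with at most $d$ states each, the worst-case PoC is $\Theta(\min\{N,T\}^{\lfloor d/2\rfloor})$. The upper bound is uniform over time constants, constraint sets, prices and demand sets.
- Without resonance, the worst case is $\Theta(\min\{N,\log T/\log\log T\})$ for every $d\ge2$.
- First-order resources, including batteries with symmetric energy and power limits, have bounded PoC. Adding ramp limits to these batteries makes it unbounded.
- Linear policies attain all of these orders. They implement a merit order that varies with frequency.

### B. Related Work

For storage that only discharges, optimal dispatch can be carried out without foresight [2], [3]. When resources must both absorb and release energy, causality creates a trade-off between the two [4]. Affine reserve policies are studied in [1], [5]. Dividing a regulation signal among resources by band-pass filters is an established practice [6], and [7] describes the capacity of flexible loads in spectral terms. To our knowledge, no earlier work determines the worst-case cost of such policies, or of optimal causal policies, relative to perfect foresight for general linear dynamics.

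Online fractional load balancing [8] also divides arriving demand irrevocably. There the loads are nonnegative and the objective is a monotone norm. Here the signals are signed, and our lower bounds rely on cancellation between resources.

Our main analytic result is related to Carleson's corona theorem [9]. In the $\ell_1$ algebra, a lower bound on corona data does not in general control the norm of a solution [10]. Estimates for polynomial data appear in [11]. We need the sharp dependence on the number of rational data, uniformly in their poles and zeros.

The proof follows Hörmander's method of correcting a smooth partition of unity through $\bar\partial$-equations [12]. It also uses Jones's idea of inserting analytic weights into the Cauchy kernel [13], and the farthest-point ordering of Gonzalez [14]. The new ingredients are the choice of weights and the summation of their costs. The first-order case adapts the discretizing sequences used to prove $K$-divisibility [15].

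Section II defines the model. Section III gives the general result, and Section IV treats resources without resonance. Section V concludes. All proofs are in the Appendix.

### C. Notation

We write $X\lesssim Y$ if $X\le C_dY$ for a constant depending only on $d$, and $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$. The symbols $O$ and $\Theta$ follow the same convention. The closed disc with center $x$ and radius $r$ is $D(x,r)$, and $\mathbb D=D(0,1)$. "The circle" means $|z|=1$.

The variable $z$ also denotes the unit delay, so a power series $f(z)$ acts causally on signals, with zero initial conditions. For $f$ on the circle, $\|f\|_1$ is the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative. We use the inequality of Boyd and Doyle [16]: if $f$ is a real rational function of degree at most $n$ with no pole in $\mathbb D$, then

$$\|f\|_1\le(2n+1)\max_{|z|=1}|f(z)|.\tag{1}$$

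## II. Procurement of Linear Resources

### A. Problem Setup

We use the procurement problem of [1]. The demand $e=(e^1,\dots,e^T)$ lies in a bounded polytope $E\subset\mathbb R^T$ containing a nonzero point. One unit of resource $i$ costs $\pi_i>0$ and can produce any signal in $S_i\subset\mathbb R^T$. The oracle cost is

$$J^*=\min\Big\{\sum_i\pi_i\alpha_i:\ \alpha\ge0,\ E\subseteq\alpha_1S_1\oplus\dots\oplus\alpha_NS_N\Big\},$$

where $\oplus$ is the Minkowski sum.

A *causal policy* consists of maps $\phi_i:E\to\alpha_iS_i$ with $\sum_i\phi_i(e)=e$, where $\phi_i(e)^t$ depends only on $e^1,\dots,e^t$. Let $J^{**}$ be the infimum of $\sum_i\pi_i\alpha_i$ over the mixes $\alpha$ that admit such a policy. Define $J^{\rm lin}$ in the same way for linear causal policies. Then $J^*\le J^{**}\le J^{\rm lin}$, and

$$\mathrm{PoC}=J^{**}/J^*.$$

**Definition 1.** A resource $S$ has *order at most $d$* if it consists of the first $T$ samples of the infinite sequences $s$ satisfying

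$$x^1=0,\qquad x^{t+1}=Ax^t+Bs^t,\qquad (x^t,s^t)\in P\quad\text{for all }t\ge1.$$

Here $x^t$ has dimension at most $d$, and $A$ has spectral radius at most one. The set $P=-P$ is compact and convex, with $0$ in its interior.

The word *stable* in this paper refers to this spectral condition, which allows integrators. By restricting to the reachable subspace, we may assume that $(A,B)$ is reachable. Imposing the constraints after time $T$ means that the resource must be left able to continue operating.

### B. Examples

1. A generator with limits on $|s^t|$ and $|s^t-s^{t-1}|$ has order one.
2. A battery with $x^{t+1}=\lambda x^t+s^t$, $0\le\lambda\le1$, and limits on $|x^t|$ and $|s^t|$ has order one. This also models aggregated thermostatic loads [17].
3. Such a battery with an additional limit on $|s^t-s^{t-1}|$ has order two.
4. A stable linear building model with $m$ temperatures, symmetric comfort bands and a power limit has order at most $m$.

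In the first two examples, continued operation after time $T$ is automatically possible.

## III. The Worst-Case Price of Causality

### A. Main Result

**Theorem 1.** *Fix $d\ge1$, and let $N,T\ge1$.*

*(a) For any $N$ resources of order at most $d$, any prices and any demand set,*

$$J^{\rm lin}\lesssim\min\{N,T\}^{\lfloor d/2\rfloor}J^*.$$

*The linear policy can be chosen independently of $E$.*

*(b) There is such an instance with $\mathrm{PoC}\gtrsim\min\{N,T\}^{\lfloor d/2\rfloor}$. Its prices are equal, and its demand is uncertain in only one period.*

The rest of this section gives the three steps behind part (a).

### B. Virtual Prices

First, all constraints of a resource can be replaced by one filtered amplitude constraint. Write $\|s\|_S=\inf\{\alpha>0:s\in\alpha S\}$.

**Lemma 1.** *For every resource $S$ of order at most $d$, there is a real rational function $v$ of degree at most $d$, with no zero or pole in $|z|<1$, such that $\|s\|_S\asymp\|vs\|_\infty$ for all $s\in\mathbb R^T$.*

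Let $v_i$ be this function for $S_i$. Define the *virtual price*

$$w_i(z)=\pi_iv_i(\theta z),\qquad\theta=T/(T+1).$$

Its modulus represents the cost of serving a unit signal at the complex frequency $z$. Its zeros and poles have modulus at least $1+1/T$.

Second, procurement reduces to a problem about filters. A *causal partition* is a family $F_1,\dots,F_N$ of power series with absolutely summable coefficients and $\sum_iF_i=1$. Its *loss* is

$$\Lambda=\max_l\sum_i\|F_iw_i/w_l\|_1.$$

**Lemma 2.** *A causal partition of loss $\Lambda$ yields one linear causal policy that covers every demand set at cost $O(\Lambda J^*)$.*

### C. A Causal Merit Order

We would like to give each frequency to the resource with the least $|w_i|$. That rule is not causal. The third step repairs it.

**Proposition 1.** *Let $d\ge2$. Let $w_1,\dots,w_N$ be nonzero real rational functions of degree at most $d$. Suppose that their finite zeros and poles lie in a set $Z\subset\{1<|a|\le2\}$ of $M\ge1$ points. Then there is a causal partition with $\Lambda\lesssim M^{\lfloor d/2\rfloor}$.*

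The bound does not depend on $N$, on the spacing of $Z$, or on its distance from the circle. The relevant measure of diversity is thus the number of distinct poles and zeros. The factor $1/2$ in the exponent arises because nonreal zeros come in conjugate pairs.

**Remark 1.** Symmetry can be relaxed. If $-P\subseteq\kappa P$ for each resource, then $P\cap(-P)\subseteq P\subseteq\kappa(P\cap(-P))$. All upper bounds therefore hold with an additional factor $\kappa$.

**Remark 2.** Stability cannot be dropped. For $\lambda>1$, take the two resources $s=(1\pm\lambda z)y$, $|y^t|\le1$, with unit prices and $T=2$. One unit of each covers $\pm(0,2\lambda)$ with foresight. Causally, resource $i$ can vary its second output by at most $2\alpha_i$ between these two signals. Hence $\mathrm{PoC}\ge\lambda$.

## IV. Special Cases

### A. Filter Banks

Suppose that all zeros and poles of the $w_i$ are real. Put $\xi=(1-z)/(1+z)$, which is imaginary on the circle. For $|\lambda|\le\theta$,

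$$1-\lambda z=(1+\lambda)\frac{\xi+\epsilon}{\xi+1},\qquad \epsilon=\frac{1-\lambda}{1+\lambda}\in I:=\Big[\frac1{2T+1},\,2T+1\Big].$$

Pad the numerator and denominator of $w_i$ to $d$ factors each, using $\lambda=0$. On the circle we obtain $|w_i|\asymp V_i(|\xi|)$, where

$$V_i(u)=c_i\prod_{m=1}^d\frac{\max(u,\epsilon_{im})}{\max(u,\epsilon'_{im})}.$$

Each $V_i$ is piecewise a monomial with integer exponent in $[-d,d]$. It has at most $2d$ corners, all in $I$, and is constant on either side of $I$.

Define low-pass filters by $L_0=0$, $L_\infty=1$ and

$$L_h=\Big(1-\Big(\frac{\xi}{\xi+h}\Big)^{2d}\Big)^{2d}.$$

**Lemma 3.** *Let $0=h_0<h_1<\dots<h_m=\infty$, and assign the filter $L_{h_j}-L_{h_{j-1}}$ to resource $i(j)$. The resulting causal partition has*

$$\Lambda\lesssim\max_l\sum_{j=1}^m\ \sup_{h_{j-1}<u<h_j}\frac{V_{i(j)}(u)}{V_l(u)}.$$

### B. First-Order Resources

When $d=1$, the pole and zero in Lemma 1 are necessarily real.

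**Proposition 2.** *For resources of order at most one, there is a causal partition whose loss is bounded by an absolute constant.*

### C. Resources without Resonance

**Definition 2.** A resource is *nonresonant* if $A$ has real eigenvalues, $P$ is a polytope, and the transfer function from $s$ to each facet functional of $(x,s)$ has only real zeros.

Examples 1–3 are nonresonant.

**Theorem 2.** *Fix $d\ge2$, and let $T\ge16$.*

*(a) For any $N$ nonresonant resources of order at most $d$, a filter bank independent of $E$ gives*

$$J^{\rm lin}\lesssim\min\Big\{N,\frac{\log T}{\log\log T}\Big\}J^*.$$

*(b) There is an instance consisting of $N$ lossless batteries with energy, power and ramp limits for which $\mathrm{PoC}\gtrsim\min\{N,\log T/\log\log T\}$.*

In part (b), the oracle ramps each battery up just before a step in demand. A causal operator cannot keep the battery at high output while waiting, because of the energy limit. Once the step arrives, the ramp limit makes it too late to react. Nested time scales make these shortfalls add up.

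**Remark 3.** Both lower-bound proofs also apply if constraints are imposed only during the delivery window. The resources are then polytopes, as in [1].

## V. Conclusion

We have determined the worst-case order of the price of causality for stable linear time-invariant resources of each fixed order. It is bounded for first-order resources, at most logarithmic in the horizon without resonance, and polynomial in general. Nonlinear policies improve none of these worst-case orders. We have not optimized the dependence of the constants on $d$. The results do not address time-varying constraints, conversion losses or unbounded asymmetry.

## Appendix

### A: Proof of Lemma 1

Let $n\le d$ be the state dimension, $q(z)=\det(\mathrm{Id}-zA)$, and $y=q^{-1}s$. By the controllable canonical form, $(x^t,s^t)$ is an invertible linear image of $(y^t,\dots,y^{t-n})$. The constraint says that a certain norm of this window is at most one.

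By John's ellipsoid theorem, this norm is comparable to $\max_j|(p_jy)^t|$ for some basis $p_0,\dots,p_n$ of the real polynomials of degree at most $n$. A basis has no common zero. The Fejér–Riesz theorem therefore gives a real polynomial $p$ of degree at most $n$, with no zero in $\mathbb D$, such that $|p|^2=\sum_j|p_j|^2$ on the circle. By (1), $\|p_j/p\|_1\lesssim1$. Set $v=p/q$.

Suppose $\|vs\|_\infty\le1$. Extend $u=vs$ by zeros after time $T$, and extend $s$ as $v^{-1}u$. Then $p_jy=(p_j/p)u$ is $O(1)$ at all times. Thus $\|s\|_S\lesssim1$.

Conversely, let $s$ be an infinite admissible sequence. Since $P$ is compact, $y$ is bounded. Extend it by zeros to $t\le0$. The identity

$$p=\sum_j\overline{(p_j/p)}\,p_j$$

on the circle is an identity of two-sided $\ell_1$ convolution kernels. Applying it to $y$ gives $\|vs\|_\infty=\|py\|_\infty\lesssim1$. ∎

### B: Proof of Lemma 2

Let $H_i$ be the formal power series whose coefficients are the real parts of those of $F_i(z/\theta)$. Then $\sum_iH_i=1$, and $\phi_i(e)=H_ie$ is linear and causal.

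The series $v_i/v_l$ is real, and $\theta^{-T}<3$. Hence the absolute values of the first $T$ coefficients of $H_i\pi_iv_i/(\pi_lv_l)$ sum to at most $3\|F_iw_i/w_l\|_1$.

Let $\alpha^*$ be an optimal oracle mix. Write $e\in E$ as $\sum_ls_l$ with $s_l\in\alpha_l^*S_l$. Lemma 1 gives

$$\pi_i\|H_ie\|_{S_i}\lesssim\sum_l\|F_iw_i/w_l\|_1\,\pi_l\alpha_l^*.$$

The right side is independent of $e$. Buy $\alpha_i=\sup_{e\in E}\|H_ie\|_{S_i}$ and sum over $i$. ∎

### C: Proof of Proposition 1

Put $k=\lfloor d/2\rfloor\ge1$. We build a smooth merit order on the complex plane with only $O(M)$ switches, and then make it analytic by correcting each switch.

*Cells.* Let $\rho(z)=\operatorname{dist}(z,Z)$. Take a maximal disjoint family of discs $D(x,\rho(x)/100)$ with $x\notin Z$. The discs $D(x,\rho(x)/20)$ with these centers cover $\mathbb C\setminus Z$. Call the larger discs

$$Q=D(x_Q,r_Q),\qquad r_Q=\rho(x_Q)/10,$$

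*cells*. Cells that meet have radii within a factor $11/9$, and each cell meets $O(1)$ others. The usual Whitney construction gives smooth functions $\chi_Q\ge0$, supported in $Q$, with $\sum_Q\chi_Q=1$ off $Z$ and $|\nabla^j\chi_Q|\lesssim r_Q^{-j}$ for $j\le2$. Each $|w_i|$ varies by a bounded factor on $D(x_Q,3r_Q)$.

Define

$$\omega_Q(z)=\frac{r_Q}{r_Q+|z-x_Q|}.$$

The centers of cells of radius comparable to $2^j$ are separated by a constant times $2^j$. Hence, for every point $a$ and integer $j$,

$$\sum_{Q:\,2^j\le r_Q<2^{j+1}}\omega_Q(a)^3\lesssim1.\tag{2}$$

*Nets.* Order $Z$ so that each point is a farthest remaining point from its predecessors. Let $\delta_a$ be the distance from $a$ to its predecessors, with $\delta_a=\infty$ for the first point. The set $Z_\tau=\{a:\delta_a\ge\tau\}$ is $\tau$-separated, and every point of $Z$ is at distance less than $\tau$ from it.

*Two estimates.* Cauchy–Schwarz with Fourier weights $1+\tau^2j^2$ gives, for smooth $f$ on the circle and $0<\tau\le1$,

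$$\|f\|_1\lesssim\tau^{-1/2}\|f\|_{L^2}+\tau^{1/2}\|f'\|_{L^2}.\tag{3}$$

Here $f'$ is the angular derivative.

Next, suppose that $g$ is smooth and supported in $Q$, with $r_Q|g|+r_Q^2|\nabla g|\lesssim1$. Its Cauchy transform $\mathcal Cg(z)=\frac1\pi\int g(\zeta)(z-\zeta)^{-1}\,d\mathrm{Area}(\zeta)$ satisfies

$$\bar\partial\mathcal Cg=g,\qquad|\mathcal Cg|+r_Q|\nabla\mathcal Cg|\lesssim\omega_Q,\qquad\|\mathcal Cg\|_1\lesssim1.\tag{4}$$

The pointwise bound follows by direct integration and $\nabla\mathcal Cg=\mathcal C\nabla g$. The last bound follows from (3) with $\tau=\min(r_Q,1)$.

**Lemma 4.** *The cells can be given labels $i(Q)\in\{1,\dots,N\}$ such that $|w_{i(Q)}(x_Q)|\lesssim\min_l|w_l(x_Q)|$, and only $O(M)$ pairs of cells meet and have different labels.*

*Proof.* Write $\rho_Q=\rho(x_Q)$ and $X_Q=Z\cap D(x_Q,10\rho_Q)$. Call $Q$ *regular* if $X_Q$ has diameter at most $\rho_Q/10$.

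If $Q$ is not regular, label it by a minimizer of $|w_l(x_Q)|$. Choose two points of $X_Q$ more than $\rho_Q/10$ apart. Their nearest points in $Z_{\rho_Q/40}$ are distinct. The later of these, say $a$, satisfies

$$\rho_Q/40\le\delta_a\le21\rho_Q,\qquad|a-x_Q|\le11\rho_Q.$$

A given $a$ arises from $O(1)$ cells. So only $O(M)$ cells are not regular.

For a regular cell, $X_Q\subset D(x_Q,1.1\rho_Q)$. Hence regular cells that meet have the same set $X_Q$. If the sets of two regular cells intersect and $\rho_R\le\rho_Q$, then $X_R\subset D(x_Q,1.2\rho_Q)$, so $X_R\subseteq X_Q$. These sets are therefore nested or disjoint, and there are fewer than $2M$ of them.

Fix one such set $X$ and a point $a_X\in X$. For a regular cell with $X_Q=X$, we have $|x_Q-a|\asymp\rho_Q$ for $a\in X$, and $|x_Q-a|\asymp|a_X-a|$ for $a\in Z\setminus X$. Thus

$$|w_i(x_Q)|\asymp c_{iX}\,\rho_Q^{m_{iX}},\qquad m_{iX}\in\{-d,\dots,d\}.$$

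The lower envelope of these monomials has at most $2d+1$ pieces. Fix one minimizing index for each piece, and use it as the label.

If two of these cells meet and have different labels, a breakpoint $\tau$ lies between their values of $\rho$. Both cells then have radius comparable to $\tau$ and lie within $O(\tau)$ of $a_X$. There are $O(1)$ such pairs per breakpoint. ∎

Call the pairs counted in Lemma 4 *active*, and put

$$g_{QR}=\chi_R\bar\partial\chi_Q-\chi_Q\bar\partial\chi_R=-g_{RQ}.$$

We use two weighted counts of the points near a cell:

$$\Omega_Q=11\sum_{a\in Z}\omega_Q(a)\in[1,M],\qquad \mu_Q=1+\sum_{a:\,\delta_a\le r_Q}\Big(\frac{\delta_a}{r_Q}\Big)^{1/8}\omega_Q(a)^3.$$

**Lemma 5.** *For each active pair there is a function $\psi_{QR}$, smooth near $\mathbb D$, with $\bar\partial\psi_{QR}=g_{QR}$ on $\mathbb D$, such that for $i\in\{i(Q),i(R)\}$ and every $l$,*

$$\|\psi_{QR}w_i/w_l\|_1\lesssim\mu_Q+M^{k-1}\sum_{b:\,w_l(b)=0}\ \sum_{c\in Z}\omega_Q(b)^4\,\omega_Q(c)\min\Big(1,\frac{|b-c|}{r_Q}\Big).\tag{5}$$

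*Proof.* If $Q$ misses $\mathbb D$, take $\psi_{QR}=0$. Otherwise $r_Q\le1/3$. We drop the subscript $Q$ and write $2Q=D(x,2r)$.

**Step 1: Notch filters.** For $a\in Z$ and $0<\tau\le r$, set

$$\nu_{a,\tau}(z)=\frac{1-z/a}{1-z/a+\tau},\qquad u_a=|1-z/a|.$$

We have $|z-a|/2\le u_a\le|z-a|$. On $\mathbb D$, the real part of $1-z/a$ is positive, so

$$|\nu_{a,\tau}|^2\le\Big(1+\frac{\tau^2}{u_a^2}\Big)^{-1},\qquad\Big|\frac{\nu_{a,\tau}'}{\nu_{a,\tau}}\Big|\le\min\Big(\frac1{u_a},\frac\tau{u_a^2}\Big).\tag{6}$$

On $2Q$ we have $u_a\ge0.4|x-a|\ge4r$. There $\nu_{a,\tau}$ is analytic, and $\big|\log|\nu_{a,\tau}|\big|\lesssim\tau/|x-a|$.

**Step 2: A narrow notch at every point.** Define $n\ge1$, $\eta=r/n$ and widths $\eta_a$ as follows.

- *Case I:* if $\Omega\le\mu^2$, take $n=\Omega$ and $\eta_a=\eta$.
- *Case II:* if $\Omega>\mu^2$, take $n=\mu^{8/7}$ and $\eta_a=\min(\eta\,\omega(a)^4,\,2\delta_a)$.

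Put $Y=\prod_{a\in Z}\nu_{a,\eta_a}$.

In Case I, $\sum_a\eta_a/|x-a|\lesssim1$ by the definition of $\Omega$. In Case II we have the stronger bound $\sum_a\eta_a\lesssim r$. Indeed, the points with $\delta_a>r$ are $r$-separated and contribute $O(\eta)$. For the other points,

$$\eta_a\le(\eta\,\omega(a)^4)^{7/8}(2\delta_a)^{1/8}\lesssim\frac r\mu\Big(\frac{\delta_a}r\Big)^{1/8}\omega(a)^3.$$

So $|Y|\asymp1$ on $2Q$ in both cases.

On the circle,

$$|Y|\le1,\qquad|Y(z)|\lesssim\frac{\rho(z)}{\eta\,\omega(z)^4}.\tag{7}$$

In Case I this follows from (6) at the nearest point of $Z$. In Case II, let $2\rho(z)<\tau<\eta\,\omega(z)^4/16$. Some $a\in Z_{\tau/2}$ has $|z-a|<\tau\le r$. Then $\omega(a)\ge\omega(z)/2$, and so $u_a<\tau\le\eta_a$. Consequently

$$-\log|Y(z)|\ge\sum_a\log_+\frac{\eta_a}{u_a}=\int_0^\infty\#\{a:u_a<\tau\le\eta_a\}\,\frac{d\tau}\tau\ge\log_+\frac{\eta\,\omega(z)^4}{32\rho(z)},$$

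which proves (7).

To control derivatives, let $\Gamma=|Y|^2\sum_a\eta_a/u_a^2$. We claim that

$$\Gamma\le1/\eta\quad\text{in Case I},\qquad\|\omega^8\Gamma\|_{L^2}\lesssim n^{3/2}r^{-1/2}\quad\text{in Case II}.\tag{8}$$

The first bound follows from $|Y|^{-2}\ge1+\sum_a\eta^2/u_a^2$. For the second, (7) gives $\omega^8\Gamma\lesssim\sum_a\eta_a\max(\eta,|z-a|)^{-2}$. By the triangle inequality, the $L^2$ norm of this sum is $O(\eta^{-3/2}\sum_a\eta_a)=O(\eta^{-3/2}r)$.

**Step 3: A bounded number of wide notches.** Write $\nu_a=\nu_{a,r}$ and $t_a(z)=\min(1,|z-a|/r)$, so that $|\nu_a|\le t_a$ on $\mathbb D$. Let $a_0,a_+,a_-$ be points of $Z$ nearest to $x,1,-1$, respectively. The function $W=1-\nu_{a_0}$ satisfies $|W|\lesssim\omega$ and $|W'/W|\le1/r$ on $\mathbb D$, and $|W|\asymp1$ on $2Q$.

For $c\in Z$, define

$$U_c=Y^{k+2}\,\nu_c^k\,(\nu_{a_+}\nu_{a_-})^d\,W^{6d+13}\prod_a\nu_a.$$

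The last product runs over the finite poles of $w_{i(Q)}$ and of $w_{i(R)}$, with multiplicity. The function $U_c$ is analytic near $\mathbb D\cup2Q$, and $|U_c|\asymp1$ on $2Q$. By Cauchy's estimate, (4) applies to $g_{QR}/U_c$. Hence

$$\psi_c=U_c\,\mathcal C(g_{QR}/U_c)$$

solves $\bar\partial\psi_c=g_{QR}$ on $\mathbb D$.

**Step 4: A pointwise bound.** Fix $i\in\{i(Q),i(R)\}$, an index $l$, and a point $z$ on the circle. Put $G=|Y|^{-2}|U_cw_i/w_l|$. For $a\in Z$,

$$\frac{|z-a|}{|x-a|}\lesssim\frac1{\omega(z)},\qquad\frac{|x-a|}{|z-a|}\lesssim\frac1{\omega(z)\,t_a(z)}.$$

Since $|w_i(x)/w_l(x)|\lesssim1$, we obtain

$$|w_i/w_l|\lesssim\omega^{-4d}\prod_{a\text{ pole of }w_i}t_a^{-1}\prod_{b\text{ zero of }w_l}t_b^{-1}.$$

The last product in $U_c$ cancels the first product here.

Order the finite zeros $b_1,b_2,\dots$ of $w_l$, with multiplicity, by distance from $z$. Suppose there are more than $k$, and let $u=|z-b_{k+1}|$. The zeros are symmetric under conjugation and number fewer than $2k+2$. So $D(z,u)$ meets its conjugate, and $|\operatorname{Im}z|\le u$. Then $z$ is within $\sqrt2u$ of $1$ or $-1$. That point is within $(1+\sqrt2)u$ of $Z$, so $z$ is within $4u$ of $a_+$ or $a_-$. Therefore $t_{a_+}t_{a_-}\le4t_{b_j}$ for all $j>k$.

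Only the $k$ nearest zeros remain uncancelled. With $b=b_1$,

$$G\lesssim\omega^{2d+13}\big(|Y|\,t_c/t_b\big)^k.$$

If $|z-b|\ge r$, the last factor is at most one. Otherwise $\omega(z)\asymp\omega(b)$, and we use $t_c(z)\le t_b(z)+t_c(b)$ together with the following consequence of (7):

$$|Y|/t_b\lesssim\omega^{-4}\,n\min(1,\eta/|z-b|).$$

Since $k\ge1$ and $4k\le2d$, it follows that

$$G\lesssim\omega^9\Big(1+n^k\sum_{b:\,w_l(b)=0}\sigma_b\min\Big(1,\frac\eta{|z-b|}\Big)\Big),\qquad\sigma_b=\omega(b)^4t_c(b).\tag{9}$$

If $w_l$ has no finite zero, (9) holds with an empty sum.

**Step 5: The $\ell_1$ bound.** Let $f=\psi_cw_i/w_l$ and $\sigma=\sum_b\sigma_b$. By (6), the logarithmic derivative of $U_cw_i/w_l$ is $O(1/r+1/\rho+\sum_a\eta_a/u_a^2)$ on the circle. Together with (4) and (7), this gives

$$|f|\lesssim G,\qquad|f'|\lesssim G\,(\omega^{-4}/\eta+\Gamma).$$

In Case I, apply (3) with $\tau=\eta$. By (8) and (9),

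$$\|f\|_1\lesssim\eta^{-1/2}\|\omega^{-4}G\|_{L^2}\lesssim n^{1/2}+\sigma n^k\le\mu+\sigma\Omega^k.$$

In Case II, (8) and (9) give

$$\|f\|_{L^2}\lesssim(1+\sigma n^k)\,r^{1/2},\qquad\|f'\|_{L^2}\lesssim(1+\sigma n^k)\,n^{3/2}r^{-1/2}.$$

Apply (3) with $\tau=rn^{-3/2}$. Since $n^{k+3/4}\le n^{7k/4}=\mu^{2k}\le\Omega^k$, we again obtain

$$\|f\|_1\lesssim n^{3/4}(1+\sigma n^k)\le\mu+\sigma\Omega^k.$$

Finally, average over the position of the notch $c$:

$$\psi_{QR}=\sum_{c\in Z}\frac{11\,\omega(c)}{\Omega}\,\psi_c.$$

This convex combination solves the same $\bar\partial$-equation and does not depend on $i$ or $l$. It satisfies (5) because $\Omega\le M$. ∎

*Proof of Proposition 1.* Let $\varphi_i=\sum_{Q:\,i(Q)=i}\chi_Q$. Then $\sum_i\varphi_i=1$. Using $\sum_R\chi_R=1$ and $g_{QR}=-g_{RQ}$, we have

$$\bar\partial\varphi_i=\sum_{(Q,R)\text{ active},\ i(Q)=i}g_{QR}.$$

Outside the finitely many cells in active pairs, $\varphi_i$ takes only the values $0$ and $1$. It is therefore constant near each point of $Z$ and near infinity. By Lemma 4, $\varphi_iw_i/w_l$ is $O(1)$ everywhere, so its singularities at these points are removable. Liouville's theorem gives

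$$\varphi_iw_i/w_l=c_{il}+\sum_{(Q,R)\text{ active},\ i(Q)=i}\mathcal C(g_{QR}w_i/w_l).$$

The constant $c_{il}$ is the value at infinity. It is $O(1)$, and it is nonzero for at most one $i$. By (4),

$$\sum_i\|\varphi_iw_i/w_l\|_1\lesssim M.\tag{10}$$

Apply Lemma 5 to one orientation of each active pair, and put $\psi_{RQ}=-\psi_{QR}$. Define

$$F_i=\varphi_i-\sum_{(Q,R)\text{ active},\ i(Q)=i}\psi_{QR}.$$

These functions sum to one, are analytic in $|z|<1$, and are smooth on $\mathbb D$. So they form a causal partition.

It remains to sum (5) over the $O(M)$ active pairs. Each cell occurs in $O(1)$ pairs. By (2), the terms $\mu_Q$ sum to

$$O\Big(M+\sum_{a\in Z}\ \sum_{j:\,2^{j+1}>\delta_a}(\delta_a2^{-j})^{1/8}\Big)=O(M).$$

In the second term of (5), the summands with $b=c$ vanish. For $b\ne c$, we have $\omega_Q(b)\omega_Q(c)\le\min(1,2r_Q/|b-c|)$. By (2) again,

$$\sum_Q\omega_Q(b)^4\omega_Q(c)\min\Big(1,\frac{|b-c|}{r_Q}\Big)\lesssim\sum_{j\in\mathbb Z}\min\Big(\frac{2^j}{|b-c|},\frac{|b-c|}{2^j}\Big)\lesssim1.$$

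For fixed $l$ there are at most $dM$ pairs $(b,c)$, so these terms sum to $O(M^k)$. With (10), this proves $\Lambda\lesssim M^k$. ∎

### D: Proof of Theorem 1

For $d=1$, part (a) follows from Proposition 2 and Lemma 2, and part (b) from $\mathrm{PoC}\ge1$. Assume $d\ge2$, and let $k=\lfloor d/2\rfloor$.

*(a)* Write each $w_i$ as a constant times a quotient of factors $1-z/a$. Delete the factors with $|a|>2$. For each remaining $a$, choose $j\ge0$ with $2^{-j-1}<|a|-1\le2^{-j}$. Then $2^j\le T$.

Replace $a$ by the point $a'$ of modulus $1+2^{-j}$ whose argument is $\arg a\in(-\pi,\pi]$ rounded toward zero to a multiple of $\pi2^{-j}$. This keeps the functions real. Since $|a-a'|\lesssim2^{-j}$, we have $|z-a|\asymp|z-a'|$ on $\mathbb D$.

By (1), the ratio of each old function to its replacement, and the inverse ratio, have $\ell_1$ norm $O(1)$. So the loss of any causal partition changes by a bounded factor. The new zeros and poles occupy at most $\min\{2dN,4T\}$ points. If there are none, take $Z=\{2\}$. Proposition 1 and Lemma 2 finish the proof.

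*(b)* Let $n=\min\{N,T\}$. For $j=0,\dots,n-1$, resource $j$ has price one and constraints

$$|s^t|\le n^k,\qquad|(p_js)^t|\le1,\qquad p_j(z)=\big(1-2\cos(2\pi j/n)z+z^2\big)^k.$$

Its state is its last $2k$ outputs, each bounded by $n^k$, so its order is at most $d$. If $N>n$, add duplicate resources.

Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$, with $\chi(0)=1$. Set

$$s_j^t=c\,n^k\,\chi\Big(\frac{t-n}n\Big)\cos\frac{2\pi jt}n.$$

This vanishes for $t\le0$ and for $t\ge2n$. For $|\zeta|=1$, the filter $(1-\zeta z)^k$ maps $a(t)\zeta^t$ to $(\Delta^ka)(t)\zeta^t$, where $\Delta$ is the backward difference. The $k$th difference of $\chi((t-n)/n)$ is $O(n^{-k})$, and $\|(1-\bar\zeta z)^k\|_1=2^k$. Hence $s_j$ is admissible for a sufficiently small $c=c(d)>0$.

The sum $\sum_js_j^t$ equals $cn^{k+1}$ at $t=n$ and vanishes at every other time. Let $E$ be the segment between this impulse and its negative. Then $J^*\le n$.

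A causal policy treats the two endpoints of $E$ identically before time $n$. Since $p_j(0)=1$, the two outputs of resource $j$ at time $n$ differ by at most $2\alpha_j$. Thus $\sum_j\alpha_j\ge cn^{k+1}$, and $\mathrm{PoC}\ge cn^k$. ∎

### E: Proof of Lemma 3

On the circle, with $u=|\xi|$,

$$|L_h|\lesssim\min(1,h/u)^{2d},\qquad|1-L_h|\lesssim\min(1,u/h)^{2d}.$$

So $\Phi_j=L_{h_j}-L_{h_{j-1}}$ is $O(1)$ in its band, $O((h_j/u)^{2d})$ above it, and $O((u/h_{j-1})^{2d})$ below it.

The exponents of $V_i/V_l$ lie in $[-2d,2d]$. Hence $|\Phi_jw_{i(j)}/w_l|$ is bounded on the whole circle by a constant times the supremum of $V_{i(j)}/V_l$ over the band. The function $\Phi_jw_{i(j)}/w_l$ is rational of degree $O(1)$, with no pole in $\mathbb D$. Apply (1) and sum over $j$. ∎

### F: Proof of Proposition 2

For $d=1$, each $V_i$ is monotone. Let $V=\min_iV_i$. There is an $h^*\in[0,\infty]$ such that $V$ is the minimum of the nondecreasing $V_i$ below $h^*$, and of the nonincreasing $V_i$ above it. By the symmetry $u\mapsto1/u$, it suffices to construct bands in $(0,h^*)$ when $h^*>0$. On this interval $V$ is nondecreasing and $V(u)/u$ is nonincreasing.

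Take $h_1=\min\{h^*,1/(2T+1)\}$. All $V_i$ are constant on $(0,h_1)$, and we give this band to the cheapest. While $h_j<h^*$, let $h_{j+1}$ be the least $u\in(h_j,h^*)$ satisfying both

$$V(u)\ge2V(h_j),\qquad V(u)/u\le V(h_j)/(2h_j).$$

If there is no such $u$, take $h_{j+1}=h^*$. The process terminates because $V$ is bounded.

By monotonicity, one of the two inequalities fails throughout $(h_j,h_{j+1})$. If the first fails, choose the nondecreasing $V_i$ that is least at the right endpoint. Then $V_i\le2V(h_j)\le2V$ on the band. If the second fails, choose the nondecreasing $V_i$ that is least at $h_j$. Then $V_i(u)\le V(h_j)u/h_j\le2V(u)$ on the band.

Fix $l$, and consider one of the at most three intervals on which $V_l$ is a monomial. Its exponent is $-1$, $0$ or $1$. On this interval, $V/V_l\le1$ is monotone. It changes by a factor of at least two across each band contained in the interval, except possibly the first and last bands. Its suprema over the bands therefore sum to $O(1)$. Apply Lemma 3. ∎

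### G: Proof of Theorem 2

*(a)* We first show that the function $v$ in Lemma 1 can be chosen with real zeros and poles. Use the notation of Appendix A. The zeros of $q$ are real.

The norm of the window equals $\max_g|(gy)^t|$, where $g$ ranges over $q$ times the normalized facet transfer functions. These are polynomials of degree at most $n$ with real zeros. Apply the norm comparison of Appendix A to the real and imaginary parts of $(1,z,\dots,z^n)$. This gives $|p|\asymp\max_g|g|$ on the circle.

Each $(1+\xi)^ng$ is a polynomial in $\xi$ with real zeros. On the imaginary axis, its squared modulus is a polynomial in $|\xi|^2$ with nonnegative coefficients. Therefore

$$|(1+\xi)^np|\asymp\max_{0\le m\le n}c_m|\xi|^m=c_n\prod_{m=1}^n\max(|\xi|,\epsilon_m).$$

Here $c_0,c_n>0$ because $p(\pm1)\ne0$. The numbers $\epsilon_m>0$ are the breakpoints of the maximum, each repeated according to the jump in exponent.

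The polynomial

$$\tilde p(z)=c_n\prod_{m=1}^n\frac{(1-z)+\epsilon_m(1+z)}2$$

has only real zeros, none in $\mathbb D$, and $|\tilde p|\asymp|p|$ on the circle. By (1), both $p/\tilde p$ and $\tilde p/p$ have $\ell_1$ norm $O(1)$. We may thus take $v=\tilde p/q$, and Lemma 3 applies.

For the bound in $N$, cut $(0,\infty)$ at all corners of all $V_i$. On each of the at most $2dN+1$ intervals, the lower envelope has at most $2d+1$ pieces. Give each piece to a minimizing resource. Lemma 3 yields $\Lambda\lesssim N$.

For the bound in $T$, let $K=(\log T)^{1/(4d)}$. Give each of the two intervals outside $I$ to its cheapest resource. Divide $I$ into $O(\log T/\log\log T)$ blocks whose endpoints have ratio at most $K$. On a block with left endpoint $h$, consider the following candidates:

- each monomial $V_i$ that has no corner inside the block;
- the constant $K^d\min_iV_i(h)$, attributed to a resource attaining this minimum.

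Each candidate bounds its resource's $V_i$ from above on the block. Their lower envelope has at most $2d+1$ pieces, which we use as bands.

Fix $l$. If $V_l$ has no corner inside the block, each band contributes at most one in Lemma 3. Otherwise each contributes at most $K^{2d}$, and this happens in at most $2d$ blocks. Hence

$$\Lambda\lesssim\frac{\log T}{\log\log T}+K^{2d}\lesssim\frac{\log T}{\log\log T}.$$

Lemma 2 completes part (a).

*(b)* Let $n\ge1$ and $K=8n$, and suppose $T\ge3K^{2n}$. We construct $n+1$ batteries with $\mathrm{PoC}\ge n/2$.

Battery $0$ has price one, power limit one, ramp limit two and energy limit $T$. Thus $S_0=[-1,1]^T$. For $1\le j\le n$, put $\tau_j=K^{2(n-j)+1}$. Battery $j$ has price $1/n$ and constraints

$$|s^t|\le1,\qquad|s^t-s^{t-1}|\le1/\tau_j,\qquad\Big|\sum_{m\le t}s^m\Big|\le2\tau_j.$$

Choose times $0=t_0<t_1<\dots<t_n$ with gaps $t_j-t_{j-1}\in\{K\tau_j+1,\dots,2K\tau_j\}$. Summing geometric series gives $t_n\le T$ and

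$$t_n-t_j+1\le4\tau_j/K\le\tau_j\qquad(1\le j\le n).\tag{11}$$

Let $f_j$ be the pulse that rises linearly from $0$ at time $t_j-\tau_j$ to $1$ at $t_j$, stays at $1$ until $t_j+\tau_j$, and falls linearly to $0$ at $t_j+2\tau_j$. Its samples sum to $2\tau_j$, so it is admissible for battery $j$. Define

$$e^t=\sum_{j=1}^nf_j^t\,\mathbf 1\{t\ge t_j\},$$

and let $E$ be the convex hull of these signals over all choices of gaps. By (11), $e^{t_n}=n$.

The oracle assigns $f_j$ to battery $j$, and $-\sum_jf_j^t\mathbf 1\{t<t_j\}$ to battery $0$. The rising edges are disjoint, so the latter signal lies in $S_0$. Hence $J^*\le2$.

Now fix a causal policy that covers $E$ with mix $\alpha$. Draw the gaps independently and uniformly, and let $s_j$ be the output of battery $j$. Fix $j\ge1$ and condition on $t_1,\dots,t_{j-1}$.

Let $\bar e$ be the signal in which all remaining gaps are maximal, and let $\bar s=\phi_j(\bar e)$. Before time $t_j$, the signals $e$ and $\bar e$ agree. By causality, $s_j^{t_j-1}=\bar s^{\,t_j-1}$. The conditional mean of this value is an average of $K\tau_j$ consecutive samples of the fixed signal $\bar s$. By the energy limit, it is at most $4\alpha_j/K$.

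The ramp limit and (11) give $s_j^{t_n}\le s_j^{t_j-1}+4\alpha_j/K$. Taking expectations in the balance equation at time $t_n$,

$$n\le\alpha_0+\frac8K\sum_{j=1}^n\alpha_j=\sum_{j=0}^n\pi_j\alpha_j.$$

Thus $J^{**}\ge n$, and $\mathrm{PoC}\ge n/2$.

Finally, take the largest $n\le N-1$ with $3(8n)^{2n}\le T$, and add duplicate batteries if needed. Then $n\gtrsim\min\{N,\log T/\log\log T\}$. If no such $n\ge1$ exists, this minimum is bounded, and $\mathrm{PoC}\ge1$ suffices. ∎
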